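# On the Price of Control Limit Policies in Risk-Averse Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastically monotone stopping problem with nested coherent risk, a monotone one-step loss makes a control limit policy optimal, provided that the risk measure and the state vector are both comonotone. We bound the loss of control limit policies when the risk measure is not comonotone. We consider distribution-invariant measures and monotone costs, scaled so that the stopping costs and value functions have oscillation at most one, and we take the worst case over all horizons and initial states. For scalar states, the loss is at most $\sqrt{24\delta}$, where $\delta$ measures the departure from a spectral risk measure. The exponent is optimal: for first-order mean–semideviation with weight $\kappa$, the worst-case loss has order $\sqrt\kappa$. For comonotone state vectors in two or more dimensions, the worst-case loss is $0$ if the risk measure is comonotone and $1$, the largest possible value, otherwise.

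**Index Terms.** Optimal stopping, coherent risk measures, control limit policy, comonotonicity, lower bounds

## I. Introduction

A control limit policy stops once the state crosses a threshold. Such policies are easy to store, explain and implement, so they are attractive even in models that narrowly miss the conditions for their optimality. It then matters how much they can lose, especially over long horizons, where small violations may accumulate.

For risk-neutral problems, Oh and Özer [2] derived control limits from the monotonicity of the one-step loss. Ren, Fu and Marcus [1] carried this criterion over to the nested coherent risk measures of [3]. Their Theorem 3 requires a comonotone risk measure and comonotone state vectors, and it treats scalar states as a special case of the latter. It covers conditional value-at-risk (CVaR), but it excludes mean–semideviation however small the weight on the deviation.

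Risk-averse stopping is also studied in [4], and by Bäuerle and Glauner [5], who use comonotonic additivity in monotone models and obtain threshold rules in examples. Krishnamurthy [6] weakens the supermodularity conditions for monotone policies. These works concern exact optimality. The cost of insisting on monotone policies is studied in [7] for risk-neutral treatment planning. We know of no earlier bound on the loss under the criterion of [1] without comonotonicity, beyond period-by-period perturbation estimates, which grow with the horizon.

We call the worst-case loss of the best control limit policy its *price*. Under the monotonicity and scaling conditions of Assumption 1 below, our contributions are the following.

- **A square-root law for scalar states.** The price is at most $\sqrt{24\delta(\rho)}$, where $\delta(\rho)$ is the defect in Definition 2. For first-order mean–semideviation with weight $\kappa\in(0,1]$, it lies between $\sqrt\kappa/125$ and $\sqrt{12\kappa}$. For semideviations of any fixed higher order, it stays bounded away from zero as $\kappa\to0$.
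- **A zero–one law for comonotone state vectors.** In two or more dimensions, the price equals $1$ for every distribution-invariant coherent risk measure that is not comonotone. The bound $1$ holds with no condition on the one-step loss. Thus, in the worst case, the criterion of [1] does not extend to any further such measure, even approximately.

Section II defines the price and collects three tools. Section III treats scalar states, Section IV treats state vectors, and Section V concludes.

## II. Risk-Averse Optimal Stopping and the Price of Control Limits

### A. Problem Formulation

Let $\rho$ be a distribution-invariant coherent risk measure on the bounded random variables of an atomless space. Thus $\rho$ is monotone, translation invariant, subadditive and positively homogeneous. It is *comonotone* if it is additive on comonotone pairs.

An instance has a finite horizon $T$, a closed state space $\mathcal X\subseteq\mathbb R^n$ with the componentwise order, and transition kernels $Q_t$. The continuation costs $c_t$ and stopping costs $s_t$ are bounded and Borel. For $\tilde X_{t+1}(x)\sim Q_t(\cdot|x)$, write
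$$R_t\varphi(x)=\rho\big(\varphi(\tilde X_{t+1}(x))\big).$$
The value functions are
$$v_T=s_T,\qquad v_t=\min\{s_t,\;c_t+R_tv_{t+1}\}.$$
A policy $d$ is a sequence of Borel stopping sets $S_t$. Its risk is $J^d_T=s_T$ at the horizon. For $t<T$, it is $J^d_t=s_t$ on $S_t$ and $J^d_t=c_t+R_tJ^d_{t+1}$ elsewhere. As in [1], the *continuation loss* and the *one-step loss* are
$$L_t=c_t+R_tv_{t+1}-s_t,\qquad M_t=c_t+R_ts_{t+1}-s_t .$$
Monotonicity is always meant weakly, and $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$.

**Assumption 1.** For every $t$:

1. $Q_t$ is stochastically increasing, and each vector $\tilde X_{t+1}(x)$ is comonotone.
2. $c_t$, $s_t$ and $M_t$ are increasing.
3. $\operatorname{osc}s_t\le1$ and $\operatorname{osc}v_t\le1$.

Items 1 and 2 are Assumptions 2, 7 and 8 of [1], with the state reflected so that larger states are worse. Under them, $R_t$ preserves increasing functions and $v_t$ is increasing [1, Theorem 1]. Item 3 fixes the unit of cost. It holds, for example, if $c_t\ge0$ and $0\le s_t\le1$.

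**Definition 1.** A policy is a *control limit policy* if, for some coordinate $i$, every $S_t$ agrees with a half-line on every line parallel to the $i$-th axis, within $\mathcal X$. The half-line may have either orientation, or be empty or the whole line. The *price of control limits* is
$$\Pi_n(\rho)=\sup\ \inf_d\ \sup_{x\in\mathcal X}\big(J_0^d(x)-v_0(x)\big).$$
The infimum is over control limit policies. The outer supremum is over all instances in $\mathbb R^n$, of any horizon, that satisfy Assumption 1.

### B. Bounds from the Continuation Loss

**Lemma 1.** Let $D\ge 0$. If $\{L_t\ge0\}\subseteq S_t\subseteq\{L_t\ge-D\}$ for all $t<T$, then $J_t^d\le v_t+D$ for all $t$.

*Proof.* The claim holds at $T$. On $S_t$, we have $J_t^d=s_t=v_t-\min\{0,L_t\}\le v_t+D$. Off $S_t$, continuing is optimal, so by induction $J_t^d\le c_t+R_t(v_{t+1}+D)=v_t+D$. ∎

The increasing sets $S_t=\{v_t\ge\sup s_t-1\}$ satisfy the hypothesis with $D=1$. Hence, without using the monotonicity of $M_t$,
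$$\Pi_n(\rho)\le1. \tag{1}$$

The next lemma turns a nonmonotone difference of nested risks into a lower bound.

**Lemma 2.** Let $\mathcal X\subseteq\mathbb R$, and let $R$ be the operator of a stochastically increasing kernel $Q$. Let $f$ and $g-f$ be bounded and increasing, with $\operatorname{osc}g\le1$. Put $H=R^mg-R^mf$ for some $m\ge1$. Suppose that, for some $x<y<z$, the value $H(y)$ is at least $D$ above both $H(x)$ and $H(z)$, or at least $D$ below both. Then $\Pi_1(\rho)\ge D/2$.

*Proof.* Take $T=m+1$ and $c_t=0$. Use $Q$ for $t<m$, and leave the state unchanged in the last period. With $C=\sup(g-f)$ and a constant $\theta$, set
$$s_{m+1}=g-C,\qquad s_t=R^{m-t}f\quad(1\le t\le m),\qquad s_0=R^mf+\theta .$$
Then $M_m=g-f-C\le0$ is increasing, and every other $M_t$ is constant. Since $\operatorname{osc}f\le\operatorname{osc}g$ and $R$ does not increase oscillation, Assumption 1 holds.

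For $1\le t\le m$ we have $v_t=R^{m-t}g-C$, so $L_0=H-C-\theta$. Choose $\theta$ so that $L_0$ alternates in sign at $x,y,z$, with absolute values at least $D/2$. A control limit policy takes the wrong action at one of these states and loses at least $|L_0|$ there. ∎

### C. Dual Representation along a Random Walk

If a shock $\xi$ has finite range, coherence gives $\rho(\varphi(\xi))=\max_{\nu\in\mathcal A}\mathbb E_\nu\varphi$ for a compact set $\mathcal A$ of distributions, the risk envelope. Call a law $\mathbb Q$ of $(\xi_1,\dots,\xi_m)$ *feasible* if all its one-step conditional distributions lie in $\mathcal A$. The following facts are standard.

**Lemma 3.** Let $R$ be the operator of a system driven by i.i.d. copies of $\xi$. Then $R^m\varphi(x)$ is the maximum of $\mathbb E_{\mathbb Q}\varphi(X_m)$ over feasible $\mathbb Q$, with $X_0=x$. Under any feasible $\mathbb Q$, and for any real function $a$, there is a random variable $Y$ with
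$$\sum_{j=1}^m a(\xi_j)\le m\rho(a(\xi))+Y,\qquad \mathbb E_{\mathbb Q}Y=0,\qquad \mathbb E_{\mathbb Q}Y^2\le m\max a^2 .$$

*Proof.* The first claim follows by backward induction on the finite tree of shocks. For the second, let $Y$ be the martingale part of the sum. Each conditional mean is at most $\rho(a(\xi))$, and each conditional variance is at most $\max a^2$. ∎

## III. The Price for Scalar States

We first quantify the departure from comonotonicity. We then prove an upper bound that is independent of the horizon, and show that its exponent is optimal.

### A. Nearly Comonotone Risk Measures

Let $U$ be uniform on $(0,1)$. A spectral risk measure is linear on increasing functions of $U$. We measure the error in this linearity against Gini's mean difference.

**Definition 2.** The *defect* $\delta(\rho)\in[0,\infty]$ is the infimum of the numbers $\delta\ge0$ for which some probability measure $\pi$ on $(0,1)$ satisfies
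$$\Big|\rho(a(U))-\rho(b(U))-\int(a-b)\,d\pi\Big|\le\delta\iint\big|(a-b)(u)-(a-b)(u')\big|\,\pi(du)\pi(du') \tag{2}$$
for all bounded increasing $a,b:(0,1)\to\mathbb R$.

**Example 1.** For $\kappa\in(0,1]$, the first-order mean–semideviation is
$$\rho_\kappa(Z)=\mathbb EZ+\kappa\,\mathbb E(Z-\mathbb EZ)^+=\mathbb EZ+\tfrac\kappa2\,\mathbb E|Z-\mathbb EZ| .$$
Take $\pi$ uniform and $Y=(a-b)(U)$. The left side of (2) is at most $\frac\kappa2\mathbb E|Y-\mathbb EY|$, so Jensen's inequality gives $\delta(\rho_\kappa)\le\kappa/2$. □

**Example 2.** Suppose that $\rho(a(U))=\sup_{\sigma\in\Sigma}\int a\sigma\,du$ for increasing $a$, where all the spectra satisfy $|\sigma-\sigma_0|\le\delta\sigma_0$ for one density $\sigma_0$. Take $d\pi=\sigma_0\,du$. The left side of (2) is at most $\delta\int|a-b-\int(a-b)d\pi|\,d\pi$, so $\delta(\rho)\le\delta$. In particular, spectral measures such as CVaR have defect zero. □

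### B. An Upper Bound Independent of the Horizon

By Lemma 1, it suffices to bound the largest decrease of $L_t$. To obtain a closed induction, we bound the total of any $k$ disjoint decreases, for all $k$ at once.

A *$k$-chain* is a sequence $y_1\le\dots\le y_{2k}$ in $\mathcal X$. Define
$$F_h(y)=\sum_{i=1}^k\big(h(y_{2i-1})-h(y_{2i})\big),\qquad V_k(h)=\sup_yF_h(y),\qquad V_0(h)=0 .$$
This is a one-sided form of Chanturiya's modulus of variation [8]. Part (c) of the next lemma uses the classical device of exchanging the tails of two crossing paths [9]. We write $\operatorname{TV}$ for total variation.

**Lemma 4.** Let $y,y'$ be $k$-chains with $y_j\le y_j'$ for all $j$. Put
$$\mu=\max_{w\in\mathbb R}\#\{j:y_j\le w<y'_j\},\qquad \Delta=\sum_{j=1}^{2k}|h(y_j')-h(y_j)| .$$

(a) $\Delta\le\mu\operatorname{TV}(h)$.

(b) If $\mu\le1$, then $F_h(y)+F_h(y')+\Delta\le2V_k(h)$.

(c) If $\mu\ge2$ and $\ell=\lfloor\mu/2\rfloor$, then $F_h(y)+F_h(y')\le V_{k+\ell}(h)+V_{k-\ell}(h)$.

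*Proof.* (a) Split the intervals $[y_j,y_j')$ at all points of the two chains. Each resulting piece occurs at most $\mu$ times.

(b) If $y_j'>y_{j+1}$, the point $y_{j+1}$ would lie in two of the intervals. Hence $y_j'\le y_{j+1}$ for all $j$, and every choice $z_j\in\{y_j,y_j'\}$ is a chain. Choose the larger value of $h$ for odd $j$ and the smaller for even $j$. Then $2F_h(z)=F_h(y)+F_h(y')+\Delta$.

(c) Merge the chains into one sorted list, keeping the internal order of each. The *excess* of an initial segment is its number of entries from $y$ minus its number from $y'$. The excess starts at $0$, moves in unit steps, and reaches $\mu$. So some initial segment has $a+2\ell$ entries from $y$ and $a$ entries from $y'$, for some $a\ge0$. The sequences
$$(y_1,\dots,y_{a+2\ell},y'_{a+1},\dots,y'_{2k}),\qquad (y'_1,\dots,y'_a,y_{a+2\ell+1},\dots,y_{2k})$$
are then a $(k+\ell)$-chain and a $(k-\ell)$-chain. Each entry keeps the parity of its position, so the two values of $F_h$ sum to $F_h(y)+F_h(y')$. ∎

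**Theorem 1.** Let $\mathcal X\subseteq\mathbb R$. Suppose that Assumption 1 holds and that $\rho$ satisfies (2) with $0<\delta\le1/24$. Then
$$L_t(x)-L_t(x')\le\sqrt{24\delta}\qquad\text{for all }t<T\text{ and }x\le x'.$$
The control limit policy $S_t=\{x':L_t(x)\ge0\text{ for some }x\le x'\}$ loses at most $\sqrt{24\delta}$ from every state. Consequently, $\Pi_1(\rho)\le\sqrt{24\delta(\rho)}$ for every $\rho$.

*Proof.* Put $D=\sqrt{24\delta}$ and
$$\Phi(k)=\sum_{j=0}^{k-1}(D-12\delta j)^+ .$$
The sequence $\Phi$ is concave, $\Phi(1)=D$, and $\Phi(\infty)\ge\int_0^\infty(D-12\delta x)^+dx=1$. If $k\ge1$ and $12\delta k\le D$, its second difference at $k$ is $-12\delta$. In that case concavity gives
$$\Phi(k+\ell)+\Phi(k-\ell)\le2\Phi(k)-12\delta\ell,\qquad1\le\ell\le k. \tag{3}$$
Let $h_t=v_t-s_t$. We show by backward induction that $V_k(h_t)\le\Phi(k)$ for all $k$.

**Base case:** $h_T=0$.

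**Inductive step:** Write $h=h_{t+1}$ and $H=R_tv_{t+1}-R_ts_{t+1}$. We claim that $V_k(H)\le\Phi(k)$ for all $k\ge1$.

Both terms of $H$ are increasing, so $V_k(H)\le\operatorname{osc}R_ts_{t+1}\le1$. If $12\delta k>D$, then $\Phi(k)=\Phi(\infty)\ge1$ and the claim holds. Assume therefore that $12\delta k\le D$.

Fix a $k$-chain $x$, and let $y_j(u)$ be the quantile function of $Q_t(\cdot|x_j)$. By stochastic monotonicity, $y(u)$ is a $k$-chain. Each of its entries increases with $u$. Apply (2) to $a=v_{t+1}\circ y_j$ and $b=s_{t+1}\circ y_j$, and sum over $j$ with alternating signs:
$$F_H(x)\le\iint\Big[\tfrac12F_h(y(u))+\tfrac12F_h(y(u'))+\delta\sum_{j=1}^{2k}\big|h(y_j(u))-h(y_j(u'))\big|\Big]\pi(du)\pi(du').$$
We bound the integrand by applying Lemma 4 to $y(u)$ and $y(u')$.

- If $\mu\le1$, part (b) and $\delta\le1/2$ bound it by $V_k(h)\le\Phi(k)$.
- If $\mu\ge2$, use $\operatorname{TV}(h)\le\operatorname{osc}v_{t+1}+\operatorname{osc}s_{t+1}\le2$. Parts (a) and (c), the induction hypothesis and (3) bound it by $\Phi(k)-6\delta\ell+2\delta\mu$. This is at most $\Phi(k)$ because $\mu\le3\ell$.

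This proves the claim. Since $L_t=M_t+H$ and $M_t$ is increasing, $V_k(L_t)\le\Phi(k)$.

Finally, $h_t=\min\{0,L_t\}$ satisfies $h_t(x)-h_t(x')\le(L_t(x)-L_t(x'))^+$. In any chain, a pair on which $L_t$ increases can be collapsed to a repeated point. Hence $V_k(h_t)\le V_k(L_t)$, which completes the induction.

The case $k=1$ gives the bound on $L_t$, and Lemma 1 gives the bound on the loss. The last assertion follows by letting $\delta$ decrease to $\delta(\rho)$, or from (1) if $\delta(\rho)\ge1/24$. ∎

**Remark 1.** The proof does not use subadditivity or positive homogeneity. It also allows $\rho$ and $\pi$ to depend on $t$.

### C. A Matching Lower Bound

A violation of size $\kappa$ in each period can build up to a loss of order $\sqrt\kappa$. Our example uses a random walk with frequent small steps and rare large jumps. The stopping cost carries a risk premium for the small steps. For the value function, the jumps raise the mean above both small-step outcomes, and this premium disappears. The effect needs about $1/\kappa$ jumps to develop. Their number fluctuates only by about $1/\sqrt\kappa$, which determines the range of costs required.

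**Theorem 2.** For every $\kappa\in(0,1]$,
$$\frac{\sqrt\kappa}{125}\le\Pi_1(\rho_\kappa)\le\sqrt{12\kappa}.$$
The lower bound holds for an instance with no continuation costs and horizon $O(\kappa^{-2})$.

*Proof.* The upper bound follows from Theorem 1 and Example 1. For the lower bound, set
$$m=\lceil(120/\kappa)^2\rceil,\quad \eta=\frac2{\kappa m},\quad\varepsilon=\frac\eta4,\quad p=\frac{1-\varepsilon}2,\quad\sigma=\eta\sqrt m .$$
Then $\sigma\le1/60$ and $\varepsilon\le1/28800$. On $\mathcal X=\mathbb R$, consider the walk with increments $-\eta$, $\eta$ and $3$, taken with probabilities $p$, $p$ and $\varepsilon$.

Write $\varphi_-,\varphi_+,\varphi_*$ for the values of $\varphi$ after these three moves, and $\bar\varphi$ for their mean. Whenever $\varphi_-\le\varphi_+\le\varphi_*$,
$$R\varphi=P_1\varphi+\kappa p\big[p(\varphi_+-\varphi_-)-\varepsilon(\varphi_*-\varphi_+)\big]^+,\qquad P_1\varphi:=\bar\varphi+\kappa\varepsilon(\varphi_*-\bar\varphi). \tag{4}$$
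Also define $P_2\varphi=P_1\varphi+\kappa p^2(\varphi_+-\varphi_-)$. Both $P_1$ and $P_2$ are expectation operators of random walks, and both have jump probability $\varepsilon_1=\varepsilon+\kappa\varepsilon(1-\varepsilon)\le2\varepsilon$. Denote the corresponding expectations by $\mathbb E_1$ and $\mathbb E_2$.

Write the displacement after $m$ steps as $3I+Z$, where $I$ counts the jumps and $Z$ sums the small steps. Under either walk, $I$ is binomial with variance at most $2m\varepsilon=1/\kappa$, and $Z$ has variance at most $\sigma^2$. Moreover,
$$\mathbb E_1Z=0,\qquad\mathbb E_2Z=2m\kappa p^2\eta=(1-\varepsilon)^2 .$$

Let $N=\lceil4/\sqrt\kappa\rceil\le5/\sqrt\kappa$, and let $\mathcal I$ consist of the $N$ integers in $[m\varepsilon_1-N/2,\,m\varepsilon_1+N/2)$. By Chebyshev's inequality, $I\in\mathcal I$ with probability at least $3/4$. With $r(x)=\min\{1,x^+\}$, define
$$f(x)=\sum_{j\in\mathcal I}r(x-3j-1),\qquad g(x)=f(x)+4\sum_{j\in\mathcal I}r(x-3j-2).$$
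Both $f$ and $g-f$ are increasing, $g$ is $4$-Lipschitz, and $\operatorname{osc}g=5N$.

**Step 1: $R^mf$ rises substantially between $0$ and $1$.** Every iterate $\varphi=R^kf$ is increasing and satisfies $\varphi(x+3)\le\varphi(x)+1$, because $R$ preserves both properties. By (4),
$$P_2\varphi-\kappa\varepsilon/2\le R\varphi\le P_2\varphi .$$
Since $m\kappa\varepsilon/2=1/4$, iteration gives $P_2^mf-1/4\le R^mf\le P_2^mf$.

The function $\psi(x)=f(x+1)-f(x)$ is nonnegative and $1$-Lipschitz, and $\psi(3j+1)=1$ for $j\in\mathcal I$. Therefore
$$R^mf(1)-R^mf(0)\ge\mathbb E_2\psi(3I+Z)-\tfrac14\ge\tfrac12-\mathbb E_2|Z-1|\ge\tfrac12-\sigma-2\varepsilon. \tag{5}$$

**Step 2: $R^mg$ is nearly flat between $0$ and $1$.** Lift the walk to pairs $(i,z)\in\mathbb Z\times\mathbb R$, representing $3i+z$. The three moves lead to $(i,z-\eta)$, $(i,z+\eta)$ and $(i+1,z)$. Put
$$G(i,z)=g(3i)+\mathbf 1\{i\in\mathcal I\}\,r(z-1).$$
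Then $G(i,z)=g(3i+z)$ for $0\le z\le2$, and $g(3i+z)\le G(i,z)+4(z-2)^+$ for all $z$.

At every point,
$$0\le p(G_+-G_-)\le\varepsilon(G_*-G_+). \tag{6}$$
Indeed, for $i\in\mathcal I$ the middle term is at most $\eta=4\varepsilon$, while $G_*-G_+\ge4$. For $i\notin\mathcal I$, the middle term vanishes and $G_*\ge G_+$.

The inequalities (6) are linear and shift invariant, so every $P_1^kG$ satisfies them. By (4), $R^mG=P_1^mG$. Hence
$$R^mG(0,1)\le\mathbb E_1g(3I)+\mathbb E_1Z^+\le\mathbb E_1g(3I)+\sigma/2 .$$
The small-step part of one increment has risk $\kappa p\eta\le1/m$. By Lemma 3, $\mathbb E_{\mathbb Q}(Z-1)^+\le\mathbb E_{\mathbb Q}Y^+\le\sigma/2$ for every feasible $\mathbb Q$. Subadditivity now yields
$$R^mg(1)\le\mathbb E_1g(3I)+\sigma/2+2\sigma .$$
On the other hand, (4) gives
$$R^mg(0)\ge\mathbb E_1g(3I+Z)\ge\mathbb E_1g(3I)-4\mathbb E_1Z^-\ge\mathbb E_1g(3I)-2\sigma .$$
Thus
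$$R^mg(1)-R^mg(0)\le9\sigma/2. \tag{7}$$

**Step 3: conclusion.** Let $H=R^mg-R^mf\ge0$. By (5) and (7),
$$H(0)-H(1)\ge\tfrac12-\tfrac{11}2\sigma-2\varepsilon>\tfrac25 .$$
Also $H(x)=0$ for all sufficiently negative $x$. Divide $f$ and $g$ by $5N$ and apply Lemma 2 at the points $x<0<1$. This gives $\Pi_1(\rho_\kappa)\ge1/(25N)\ge\sqrt\kappa/125$. ∎

### D. Higher-Order Semideviations

The defect in Theorem 1 cannot be replaced by the uniform distance to a comonotone measure. For $1<\alpha<\infty$, the measure
$$\rho_{\kappa,\alpha}(Z)=\mathbb EZ+\kappa\|(Z-\mathbb EZ)^+\|_\alpha$$
is within $\kappa\operatorname{osc}Z$ of the expectation. Nevertheless, its price does not vanish with $\kappa$.

**Proposition 1.** For each $\alpha\in(1,\infty)$, $\ \inf_{0<\kappa\le1}\Pi_1(\rho_{\kappa,\alpha})>0$.

*Proof.* Fix $\tau\in(0,1/2)$ and put $\varepsilon=(\tau/(\kappa m))^\alpha$. Since $\alpha>1$, we can take $m$ so large that $m\varepsilon\le\tau^2$.

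On $\{1,2,3,4\}$, let every state jump to $4$ with probability $\varepsilon$. Let state $2$ also jump to $3$ with probability $\varepsilon$. Otherwise the state is unchanged. This kernel is stochastically increasing.

For increasing $\varphi$ with values in $[0,2]$, the increment $Y=\varphi(\tilde X(x))-\varphi(x)$ is nonnegative and has mean at most $4\varepsilon$. So $R\varphi(x)-\varphi(x)$ is within $4\varepsilon$ of
$$\kappa\|Y\|_\alpha=\frac\tau m\times\begin{cases}\varphi(4)-\varphi(x),&x\ne2,\\ \big((\varphi(3)-\varphi(2))^\alpha+(\varphi(4)-\varphi(2))^\alpha\big)^{1/\alpha},&x=2.\end{cases}$$
In particular, the first $m$ iterates stay within $O(\tau)$ of $\varphi$.

Take $f=(0,0,1,1)$ and $g=(0,0,1,2)$, and sum the $m$ increments. With absolute implied constants, $H=R^mg-R^mf$ satisfies
$$H(1)=\tau+O(\tau^2),\qquad H(2)=\big[(1+2^\alpha)^{1/\alpha}-2^{1/\alpha}\big]\tau+O(\tau^2),\qquad H(4)=1 .$$
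The bracket is less than $1$, by the strict triangle inequality for $(1,2)=(1,1)+(0,1)$. Choose $\tau$ small, depending only on $\alpha$, and apply Lemma 2 to $f/2$ and $g/2$. ∎

## IV. The Price for Comonotone State Vectors

Lemma 4 depends on merging two chains, which requires a total order. We now show that comonotone transitions are no substitute for it.

**Theorem 3.** Let $n\ge2$, and let $\rho$ be a distribution-invariant coherent risk measure. Then $\Pi_n(\rho)=0$ if $\rho$ is comonotone, and $\Pi_n(\rho)=1$ otherwise.

The first case is [1, Theorem 3]. Under Assumption 1, comonotonicity gives $L_t=M_t+R_t(v_{t+1}-s_{t+1})$ inductively, so every $L_t$ is increasing. The new assertion is the second case.

### A. Amplifying a Failure of Additivity

Suppose that $\rho$ is not comonotone. Then $\rho(A+B)<\rho(A)+\rho(B)$ for some comonotone pair $(A,B)$. Rounding down to a fine grid preserves both properties, because $\rho$ is Lipschitz in the supremum norm. After shifting and scaling, we may assume that $A$ and $B$ have finite range and
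$$\rho(A)=\rho(B)=0,\qquad\rho(A+B)=-2 .$$
Let $R$ be the operator of the planar walk with increments $(A,B)/m$. Put
$$\chi_i(x)=\mathbf 1\{x_i\ge1/2\},\qquad b=\chi_1+\chi_2-1 .$$
The next lemma is an instance of the law of large numbers for sublinear expectations [10]. We include the short proof.

**Lemma 5.** For every $\varepsilon>0$, all sufficiently large $m$, and $y\in\{0,1\}$,
$$|R^m\chi_1(y,1)-y|\le\varepsilon,\qquad|R^mb(y,1)|\le\varepsilon .$$

*Proof.* Let $\bar A,\bar B$ be the averages of the $m$ shocks. By Lemma 3 and Chebyshev's inequality, $\bar A<1/2$ and $\bar A+\bar B<-1$ with probability $1-O(1/m)$, uniformly over feasible laws. On this event, the endpoint satisfies $\chi_1\le y$ and $b\le0$. This gives both upper bounds.

For the lower bounds, use i.i.d. shocks from the risk envelope. A distribution with $\mathbb E_\nu A=0$ gives $\chi_1=y$ with probability tending to one. A distribution with $\mathbb E_\nu B=0$ gives $\chi_2=1$, and hence $b\ge0$, with probability tending to one. ∎

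We also need a coin whose outcomes both receive positive weight. Let $\xi$ be the indicator that $A+B$ takes its largest value, and put $\lambda=\rho(\xi)$.

Finitely many events with the same probability as $\{\xi=1\}$ cover the space, so subadditivity gives $\lambda>0$. If $\lambda=1$, monotonicity would give $\rho(A+B)=\max(A+B)$. But comonotonicity gives $\max(A+B)=\max A+\max B\ge0$. Hence $0<\lambda<1$. Since $\rho(-\xi)\ge-\lambda$,
$$\rho(\varphi(\xi))\ge(1-\lambda)\varphi(0)+\lambda\varphi(1),\quad\text{with equality if }\varphi(0)\le\varphi(1). \tag{8}$$

### B. Proof of Theorem 3

By (1), only the lower bound remains. We build a planar instance that repeatedly presents three states on a horizontal line. A good policy stops at the outer two and continues at the middle one. Lemma 5 allows this while every $M_t$ remains increasing.

**Parameters.** Fix $\gamma\in(0,1/4)$. Choose $k$ so large that every atom of the binomial distribution $\operatorname{Bin}(k,\lambda)$ has mass at most $\gamma^2$. Then choose $j<k$ with
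$$p:=\Pr(\operatorname{Bin}(k,\lambda)\le j)\in[\gamma,2\gamma].$$
Put $q=\lambda^k\le\gamma^2$ and $\Lambda=1/q\ge16$. Fix a number of rounds $N$, take $0<\varepsilon\le1/(2N+6)$, and choose $m$ by Lemma 5.

**Dynamics and continuation costs.** Each round consists of the following dates. Continuation is free unless a cost is specified.

1. *Draw.* Move to $(0,0)$. For $k$ periods, add an independent copy of $(\xi,0)$. Then move from $x$ to $(y,1)$, where $y=\mathbf 1\{x_1>j\}+\mathbf 1\{x_1\ge k\}$.
2. *Decision.* Continuing costs $\Lambda\mathbf 1\{x_1\ge2\}$ and moves the state to $(\chi_1(x),1)$.
3. *First pass.* Take $m$ steps of the walk. At the next date, the *first payment*, continuing costs $b(x)/2$ and moves the state to $(\chi_1(x),1)$.
4. *Second pass.* Repeat item 3, ending with the *second payment*.

After $N$ rounds, $s_T=1$. Clip all moves coordinatewise to a square so large that no draw from $(0,0)$, and no pass from $(0,1)$ or $(1,1)$, is affected. All kernels are stochastically increasing, all next-state vectors are comonotone, and all continuation costs are increasing.

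**Stopping costs.** Put
$$\theta=R^m\chi_1(1,1)-R^m\chi_1(0,1)\in[1-2\varepsilon,1],\qquad \omega=\theta(1+\theta)/2\in[1-3\varepsilon,1].$$
Define $s_t$ by the second column of the table. The last two columns follow and are given up to additive constants.

| Date | $s_t$ | $R_ts_{t+1}$ | $M_t$ |
|---|---|---|---|
| Second payment | $\Lambda+\chi_1/2$ | $0$ | $\chi_2/2$ |
| First payment | $\Lambda+(1+\theta)\chi_1/2$ | $\theta\chi_1/2$ | $\chi_2/2$ |
| Walk steps | $R_ts_{t+1}$ | $s_t$ | $0$ |
| Decision | $\omega\chi_1$ | $\omega\chi_1$ | $\Lambda\mathbf 1\{x_1\ge2\}$ |
| Draw | $\Lambda$ | increasing | increasing |

Thus $s_t$ and $M_t$ are increasing and $\operatorname{osc}s_t\le1$. Before the horizon, stopping costs at least $\Lambda$ except at decision dates.

**The optimal value.** Suppose that the value at the start of the next round is a constant $u\le1$, as it is at the horizon. Then continuing is optimal throughout both passes.

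The value at the second payment is $u+b/2$. By Lemma 5, the value at the first payment is within $\varepsilon/2$ of $u+b/2$. Applying the lemma again, the risk of continuing at the decision date is
$$\Lambda\mathbf 1\{x_1\ge2\}+u+e(x),\qquad|e(x)|\le\varepsilon. \tag{9}$$
The value at the decision date therefore lies in $[\min\{0,u-\varepsilon\},1]$, and continuing is optimal during the draw. By induction, the values during draws and at decision dates lie in $[-N\varepsilon,1]$. Hence $\operatorname{osc}v_t\le1+N\varepsilon$ at every date.

Value functions are increasing, so (8) holds with equality along the draw. The states $y=0,1,2$ thus receive weights $p$, $1-p-q$ and $q$. Their values are at most $0$, $u+\varepsilon$ and $1$. The value $u'$ at the start of the round is again a constant at most $1$, and
$$(u')^+\le(1-p)u^++\varepsilon+q .$$
After $N$ rounds,
$$v_0\le(1-\gamma)^N+\gamma+\varepsilon/\gamma. \tag{10}$$

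**Control limit policies.** Let $d$ be a control limit policy in the first coordinate. We claim that, with $i$ rounds remaining, its risk from every state is at least
$$w_i:=1-2\gamma-(i+3)\varepsilon\ge0 .$$
This holds for $i=0$. Assume it for $i-1$.

The risk of $d$ during the passes is at least the optimal value computed above with $u=w_{i-1}$. By (9), continuing at the decision state $(y,1)$ has risk at least $\Lambda\mathbf 1\{y=2\}+w_i$.

Let $z_y\ge0$ be the risk of $d$ at that state, truncated above at $\Lambda$. Stopping during the draw costs $\Lambda$. So, by (8), the risk at the start of the round is at least
$$pz_0+(1-p-q)z_1+qz_2 .$$
There are three cases.

- If $d$ continues at $y=2$, this sum is at least $q\Lambda=1$.
- If $d$ stops at both $y=1$ and $y=2$, it is at least $(1-p)\omega\ge1-2\gamma-3\varepsilon$.
- If $d$ stops at $y=2$ and continues at $y=1$, the control limit structure forces it to continue at $y=0$. The sum is then at least $\min\{\omega,w_i\}$.

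Each bound is at least $w_i$, which proves the claim.

**Conclusion.** Divide all costs by $1+N\varepsilon$, so that Assumption 1 holds. By (10), every control limit policy in the first coordinate loses at least
$$\frac{1-3\gamma-(1-\gamma)^N-(N+3+1/\gamma)\varepsilon}{1+N\varepsilon}$$
from every initial state. This tends to $1$ as we let $\varepsilon\to0$, then $N\to\infty$, then $\gamma\to0$.

To cover every coordinate, place $n$ copies of the square in coordinate planes of $\mathbb R^n$, with the first coordinate of copy $i$ along the $i$-th axis. Translate copy $i$ by $iC(1,-1,0,\dots,0)$. For large $C$, points in different copies are incomparable, so the union satisfies Assumption 1. A control limit policy in coordinate $i$ incurs the loss above on copy $i$. Hence $\Pi_n(\rho)=1$. ∎

## V. Conclusions

Scalar states and comonotone state vectors give the same exact structural theorem in [1], but they respond differently to a change in the risk measure. Under Assumption 1, a defect $\delta$ costs at most $\sqrt{24\delta}$ on the line, whatever the horizon, and first-order mean–semideviation shows that the exponent is optimal. In two or more dimensions, any failure of comonotonicity makes the worst-case loss as large as it could be with no condition on the one-step loss.

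Our lower bounds use time-dependent data. The price for time-homogeneous models remains open, as does the sharp constant in Theorem 2.
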